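# The price of independent increments in robust group sequential tests

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tsiatis and Davidian showed that sequentially computed, asymptotically normal statistics can be combined linearly so as to have independent increments and, at every analysis, maximal efficiency against one chosen local alternative. We study how far this extends when one test must be efficient at every analysis against several alternatives. Suppose that the optimal statistics for any two of the alternatives have correlation at least $r\in(0,1)$ at each analysis. Targeting one alternative then guarantees efficiency $r^2$. For two alternatives, we prove that the best guarantee compatible with independent increments and valid for any number of analyses is exactly $2r/(1+r)$, whereas $(1+r)/2$ is available without that requirement. An explicit rule attains this guarantee and, for each number of analyses, is minimax among rules that do not look ahead. When the numbers of alternatives and analyses are unrestricted, linear combinations with independent increments cannot guarantee $1.1r^2$, although $r$ is available without the requirement. Targeting a single alternative is then within ten percent of minimax. The least favorable alternatives can be realized in a survival trial with ordered hazards.

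## 1 Introduction

The standard boundaries for monitoring a clinical trial are derived for statistics whose increments between analyses are independent [1,2]. Many useful statistics lack this structure, among them Gehan's Wilcoxon statistic [3], differences in restricted mean survival time (RMST) with a changing restriction time [4], and pairwise comparisons under continuing follow up [5]. Their boundaries must be obtained by multivariate integration unless the statistics are first modified.

Van Lancker et al. [6] gave such a modification for estimators of a common parameter. Tsiatis and Davidian [7] characterized all sequential linear combinations with independent increments. They also showed that the combinations with the largest noncentrality against a given alternative belong to this class. Thus, when the form of the treatment effect is known, independent increments cost nothing.

The form of the effect is seldom known, and a wrong choice can be expensive. In the simulations of [7], the modified Wilcoxon test aimed at a log odds alternative has power 0.317 under a delayed effect, while the version aimed at that effect has power 0.812. For a single analysis, the classical remedy is the maximin efficiency robust test of Gastwirth [8,9]; see also Zucker and Lakatos [10] and Bose and Slud [11]. If the optimal statistics for two alternatives have correlation $r$, their standardized sum has efficiency $(1+r)/2$ against both. Meng et al. [12] use the same view of efficiency as a squared cosine to compare survival tests. Group sequential designs based on maximin and maximum-type statistics have also been developed [13,14]. However, recomputing the maximin statistic at each analysis changes the weights given to earlier data, which in general destroys independent increments. To our knowledge, the efficiency that must be given up to retain them has not been determined.

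In this article, we find that loss exactly for two alternatives and to within ten percent for arbitrary families. Our criterion is the smallest efficiency over the alternatives and the analyses, in the worst case over problems in which all pairwise correlations are at least $r$. For two alternatives, Gastwirth's arithmetic mean of $1$ and $r$ is replaced, as the number of analyses grows, by the harmonic mean $2r/(1+r)$. For arbitrary families and numbers of analyses, the guarantee falls from $r$ to less than $1.1r^2$, so the procedure of [7] can hardly be improved. Section 2 contains these results. In Section 3, we describe the computation, translate the bounds into sample sizes at small significance levels, and give bounds for statistics that are not linear combinations of the original ones. Section 4 gives survival examples.

## 2 Statistical framework and main results

As in [7], we work with the limiting distribution under local alternatives. The statistics at $K\ge2$ analyses satisfy $X=(X_1,\ldots,X_K)^T\sim N(\mu,\mathcal V)$, where $\mathcal V$ is nonsingular and $\mu=0$ under $H_0$. Let $\mathcal V_j$ be the leading $(j\times j)$ block of $\mathcal V$. Suppose that each $Y_j$ is a linear combination of $X_1,\ldots,X_j$ with a nonzero coefficient on $X_j$. Theorem 1 of [7] states that $Y_1,\ldots,Y_K$ have independent increments if and only if, for some $b\in\mathbb R^K$,
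$$Y_j=(b_1,\ldots,b_j)\mathcal V_j^{-1}(X_1,\ldots,X_j)^T,\qquad j=1,\ldots,K.$$

Write $\mathcal V=CC^T$ with $C$ lower triangular, and put $W=C^{-1}X$, $m=C^{-1}\mu$ and $y=C^{-1}b$. Then $W\sim N(m,I)$, and we call $m$ the alternative. For $x\in\mathbb R^K$ with $x_1\ne0$, let
$$x_{[j]}=(x_1,\ldots,x_j,0,\ldots,0)^T,\qquad \bar x_j=x_{[j]}/\|x_{[j]}\|.$$
The statistics with independent increments become
$$Y_j=y_{[j]}^TW,\qquad j=1,\ldots,K.\tag{1}$$
We admit every $y$ with $y_1\neq0$ and consider alternatives with $m_1\ne0$.

The standardized $Y_j$ has noncentrality $\bar y_j^Tm_{[j]}$. The largest noncentrality of any linear combination of $X_1,\ldots,X_j$ is $\|m_{[j]}\|$, attained by the choice $y=m$ of [7]. The Pitman efficiency at analysis $j$, relative to that choice, is therefore
$$\operatorname{eff}_j(y,m)=(\bar y_j^T\bar m_j)^2 .$$
All statistics that we construct have positive noncentrality against the alternatives considered, so the efficiency results apply to both one- and two-sided tests.

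Call a set $\mathcal M$ of alternatives *$r$-coherent* if $\bar m_j^T\bar v_j\ge r$ for all $m,v\in\mathcal M$ and all $j$. This inner product is the correlation of the two optimal statistics at analysis $j$. The best guarantee under independent increments is
$$F(r,K)=\inf_{\mathcal M}\ \sup_y\ \inf_{m\in\mathcal M}\ \min_{j\le K}\operatorname{eff}_j(y,m),\qquad F(r)=\inf_KF(r,K),$$
where $\mathcal M$ ranges over nonempty $r$-coherent sets. Define $F_2(r,K)$ and $F_2(r)$ in the same way with $\mathcal M$ restricted to pairs. These quantities do not depend on $\mathcal V$, so our bounds hold for every nonsingular covariance matrix.

There are two benchmarks. First, taking $y$ to be any member of $\mathcal M$ guarantees $r^2$. Second, without independent increments, one may use Gastwirth's statistic [8] at each analysis. Its coefficient vector $z$ is the point of least norm in the closed convex hull of $\{\bar m_j:m\in\mathcal M\}$. Because $z^T\bar m_j\ge\|z\|^2$, its efficiency is at least $\|z\|^2$. This is at least $(1+r)/2$ for a pair and at least $r$ in general.

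A rule for choosing $y$ from a pair $(m,v)$ is *non-anticipating* if $y_j$ depends on the pair only through $m_{[j]}$ and $v_{[j]}$. The rule of [7] has this property, which is useful when later analysis times are not fixed in advance. Put
$$\kappa=\frac{1-r}{1+r},\qquad e_j(r)=\frac1{1+\kappa+\cdots+\kappa^{j-1}} .$$
As $j$ increases, $e_j(r)$ decreases to $1-\kappa=2r/(1+r)$.

**Theorem 1.** *Let $0\le r<1$.*

*(a) There is a non-anticipating rule such that, for every $r$-coherent pair $(m,v)$, with $\rho_j=\bar m_j^T\bar v_j$,*
$$\operatorname{eff}_j(y,m)=\operatorname{eff}_j(y,v)\ge\frac{1+\rho_j}{1+r}\,e_j(r)\ge e_j(r),\qquad j=2,\ldots,K.$$
*Both efficiencies equal one at $j=1$.*

*(b) For every non-anticipating rule and every $e>e_K(r)$, there is an $r$-coherent pair for which one of the efficiencies at analysis $K$ is less than $e$.*

*(c) For unrestricted rules,*
$$e_K(r)\le F_2(r,K)\le\frac{2r}{1+r}+\kappa(1-r)^{K-1},\qquad\text{and}\qquad F_2(r)=\frac{2r}{1+r}.$$

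*Proof.* For $j\ge2$, call $\arctan(x_j/\|x_{[j-1]}\|)$ the angle of $x$ at analysis $j$. If this angle is $\alpha$, then $\bar x_j=\cos\alpha\,\bar x_{j-1}+\sin\alpha\,\varepsilon_j$, where $\varepsilon_j$ is the $j$th coordinate vector. Any sequence of angles in $(-\pi/2,\pi/2)$ determines a vector with $x_1=1$. If $x$ and $x'$ have angles $\alpha$ and $\beta$ at analysis $j$, then
$$\bar x_j^T\bar x'_j=\cos\alpha\cos\beta\ \bar x_{j-1}^T\bar x'_{j-1}+\sin\alpha\sin\beta.\tag{2}$$

(a) Coherence implies that $m_1$ and $v_1$ have the same sign. Let $\alpha_j$ and $\beta_j$ be the angles of $m$ and $v$, and define the *balanced rule*
$$y_1=\operatorname{sign}(m_1),\qquad y_j=\big(y_{[j-1]}^T\bar m_{j-1}\big)\tan\frac{\alpha_j+\beta_j}2 .\tag{3}$$
We first show that $\bar y_j^T\bar m_j$ and $\bar y_j^T\bar v_j$ have a common value $p_j>0$. This holds with $p_1=1$. Assume it at $j-1$, and write $\phi=(\alpha_j+\beta_j)/2$ and $\delta=(\alpha_j-\beta_j)/2$. The angle $\gamma$ of $y$ satisfies $\tan\gamma=p_{j-1}\tan\phi$. By (2), both inner products equal $p_{j-1}\cos\gamma\cos\delta/\cos\phi>0$. Hence
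$$p_j^{-2}=\frac{p_{j-1}^{-2}\cos^2\phi+\sin^2\phi}{\cos^2\delta}.\tag{4}$$

Abbreviate $\rho=\rho_{j-1}$ and $\rho'=\rho_j$. We have $\cos\alpha_j\cos\beta_j=\cos^2\delta-\sin^2\phi$ and $\sin\alpha_j\sin\beta_j=\cos^2\delta-\cos^2\phi$, so (2) gives
$$(1+\rho)\cos^2\delta=(1+\rho')\cos^2\phi+(\rho+\rho')\sin^2\phi.\tag{5}$$
Let $h_j=(1+\rho_j)/(2p_j^2)$, the ratio of Gastwirth's efficiency to ours, and let $t=\tan^2\phi$. From (4) and (5),
$$h_j=\frac{(1+\rho')\{h_{j-1}+(1+\rho)t/2\}}{1+\rho'+(\rho+\rho')t}.$$
Because $\cos\alpha_j\cos\beta_j>0$, we have $\cos^2\delta>\sin^2\phi$, and (5) yields $(1-\rho')t<1+\rho'$. The expression for $h_j$ is monotone in $t$. Evaluating it at $t=0$ and at $t=(1+\rho')/(1-\rho')$, with a limit if $\rho'=1$, gives
$$h_j\le\max\Big\{h_{j-1},\ \frac{1-\rho'}{1+\rho}\,h_{j-1}+\frac{1+\rho'}2\Big\}.\tag{6}$$

Let $H_j=(1+r)/\{2e_j(r)\}$. This sequence is increasing, $H_2=1$, and $H_j=\kappa H_{j-1}+(1+r)/2$. Since $h_1=\rho_1=1$, (6) gives $h_2\le H_2$. If $j\ge3$ and $h_{j-1}\le H_{j-1}$, the second term in (6) is at most
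$$\frac{1-\rho'}{1+r}H_{j-1}+\frac{1+\rho'}2 .$$
This decreases in $\rho'$ because $H_{j-1}\ge1$, and it equals $H_j$ at $\rho'=r$. Thus $h_j\le H_j$ for all $j\ge2$, which proves (a).

(b) Take $\alpha$ close to $\pi/2$, define $\beta\in[0,\pi/2)$ by $\sin\beta=r/\sin\alpha$, and set $m_1=v_1=1$. If at each analysis one alternative has angle $\alpha$ and the other has angle $\beta$, the pair is $r$-coherent by (2).

Let $z_j=\min(|\bar y_j^T\bar m_j|,|\bar y_j^T\bar v_j|)$. Because the rule is non-anticipating, we can build the pair recursively, giving angle $\beta$ at analysis $j$ to an alternative that attains $z_{j-1}$. By (2), $z_j\le T(z_{j-1})+o(1)$ uniformly as $\alpha\to\pi/2$, where
$$T(z)=\max_{0\le\gamma\le\pi/2}\min\{\sin\gamma,R_z(\gamma)\},\qquad R_z(\gamma)=z(1-r^2)^{1/2}\cos\gamma+r\sin\gamma .$$
The function $T$ is continuous and nondecreasing. For $z>0$, the two terms in the minimum agree when $\tan\gamma=z\kappa^{-1/2}$. Moreover,
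$$R_z(\gamma)\ \text{ is decreasing in $\gamma$ where }\ \tan\gamma\ge\frac{r}{z(1-r^2)^{1/2}} .\tag{7}$$
If $z^2\ge r/(1+r)$, the point of agreement lies in this range. It is then the maximizer, so $T(z)^{-2}=1+\kappa z^{-2}$. In particular, $T$ maps $e_{j-1}(r)^{1/2}$ to $e_j(r)^{1/2}$. Starting from $z_1=1$, we obtain $\limsup_{\alpha\to\pi/2}z_K^2\le e_K(r)$.

(c) The lower bound follows from (a). The upper bound is trivial for $r=0$, so let $r>0$ and $s=\{2r/(1+r)\}^{1/2}$. With $\alpha$ and $\beta$ as in (b), give $m$ angle $\alpha$ and $v$ angle $\beta$ at every analysis.

Suppose that $F_2(r,K)>e>s^2$. For each $\alpha$, choose $y$ with all efficiencies at least $e$. Let $\alpha\to\pi/2$ along a sequence on which the absolute angles of $y$ converge to limits $\gamma_j$ and $|\bar y_j^T\bar v_j|$ converges to $q_j$. By (2), the efficiency against $m$ forces $\sin\gamma_j\ge s$, while $q_j\le R_{q_{j-1}}(\gamma_j)$.

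Now $\tan(\arcsin s)=s\kappa^{-1/2}$ and $s^2\ge r/(1+r)$. By (7), $R_z$ is therefore decreasing on $[\arcsin s,\pi/2]$ for every $z\ge s$. Also, $R_z(\arcsin s)=(1-r)z+rs$. Hence $q_j\le(1-r)\max(q_{j-1},s)+rs$. Starting from $q_1=1$, we get $q_j\le s+(1-s)(1-r)^{j-1}$, and convexity of the square gives
$$q_j^2\le s^2+\kappa(1-r)^{j-1}.\tag{8}$$
As $e\le q_K^2$, the upper bound follows. Letting $K\to\infty$ gives $F_2(r)$ for $r>0$. Finally, $F_2(0)\le\inf_{r>0}F_2(r)=0$. ∎

Since $e_2(r)=(1+r)/2$, nothing is lost with two analyses. For $r=1/2$ and $K=5$, the best guarantee lies between $0.669$ and $0.688$. This compares with $0.75$ without independent increments and $0.25$ from targeting one alternative. At $r=0$, efficiency $1/2$ is available at every analysis separately, but independent increments permit no positive guarantee that is uniform in $K$.

The proof shows the source of the loss. In (1), a weight cannot be revised once it is assigned. One alternative forces each analysis to put a fixed share of the variance on the newest component of $W$, and this discounts earlier data too quickly for the other. With many alternatives, a new one can exert this pressure at each analysis, and almost all of the gain from balancing disappears.

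**Theorem 2.** *For $0<r<1$, put*
$$u=\Big(1-\frac{2r^2}{1+r}\Big)^{1/2},\qquad d(r)=\frac{r^2u}{2(1+2r)(1+u)} .$$
*Then $d(r)\le\min(r^2/4,\,3/64)$ and*
$$r^2\le F(r)\le r^2\{1+d(r)\}^2 .$$
*In particular, $F(r)<1.1r^2$, and $F(r)=r^2+O(r^4)$ as $r\to0$.*

*Proof.* Taking $y\in\mathcal M$ gives the lower bound. For the upper bound, we construct a family of $K$ alternatives. Define acute angles $\theta$, $\phi$ and $\zeta$ by
$$\cos\theta=r,\qquad \sin\phi=\frac1{2\cos(\theta/2)}=\{2(1+r)\}^{-1/2},\qquad \sin\zeta=\frac r{1+r},$$
and put $\alpha=\phi+\theta/2$ and $\beta=\phi-\theta/2$. Both $\phi$ and $\theta/2$ are less than $\pi/4$, and $\cos\phi\sin(\theta/2)=u/2$. Hence
$$\sin\alpha=\frac{1+u}2,\qquad \sin\beta=\frac{1-u}2,\qquad 0<\beta<\alpha=\beta+\theta<\pi/2 .\tag{9}$$
Direct substitution gives $(r\cos\zeta,\sin\zeta)=\{r/\cos(\theta/2)\}(\cos\phi,\sin\phi)$, so that
$$r\cos\zeta\cos\alpha+\sin\zeta\sin\alpha=r\cos\zeta\cos\beta+\sin\zeta\sin\beta=r.\tag{10}$$

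All alternatives in the family have first coordinate one. Let $v$ have angle $\beta$ at every analysis. For $k=2,\ldots,K$, let $m^{(k)}$ have angle $\beta$ before analysis $k$, angle $\alpha$ at analysis $k$, and angle $\zeta$ afterward.

To check coherence, take $k<l$ and apply (2) to $m^{(k)}$ and $m^{(l)}$. Their correlation is one before analysis $k$ and is $\cos(\alpha-\beta)=r$ at analysis $k$. By (10), it remains $r$ through analysis $l$. Each later step replaces a correlation $\rho$ by $\rho\cos^2\zeta+\sin^2\zeta\ge\rho$. The same argument with $l=\infty$ covers $m^{(k)}$ and $v$. Thus the family is $r$-coherent.

Fix $g>r\{1+d(r)\}$. We show that there is a number $J$, depending only on $r$ and $g$, such that
$$\operatorname{eff}_j(y,m^{(j)})\ge g^2\ \ (2\le j\le K)\quad\Longrightarrow\quad \operatorname{eff}_j(y,v)<r^2\ \ (J<j\le K).\tag{11}$$
This gives $F(r,K)\le g^2$ for $K>J$, and hence the upper bound.

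Let $f_j=-\sin\beta\,\bar v_{j-1}+\cos\beta\,\varepsilon_j$. By induction, $\bar v_j,f_2,\ldots,f_j$ form an orthonormal basis for the span of $\varepsilon_1,\ldots,\varepsilon_j$. In addition,
$$\bar v_{j-1}=\cos\beta\,\bar v_j-\sin\beta\,f_j,\qquad \bar m^{(j)}_j=r\,\bar v_j+\sin\theta\,f_j .$$
When $y^T\bar v_j\ne0$, define
$$t_j=\frac{y^Tf_j}{y^T\bar v_j},\qquad x_j=\frac{\sum_{i=2}^j(y^Tf_i)^2}{(y^T\bar v_j)^2}.$$
Then $\operatorname{eff}_j(y,v)=1/(1+x_j)$ and $\operatorname{eff}_j(y,m^{(j)})=(r+t_j\sin\theta)^2/(1+x_j)$.

Assume the left side of (11), and suppose that $\operatorname{eff}_j(y,v)\ge r^2$ for some $j\ge2$. Then $(x_j,t_j)$ lies in the compact set
$$\mathcal K=\{(x,t):\ t^2\le x\le\tan^2\theta,\ \ |r+t\sin\theta|\ge g(1+x)^{1/2}\}.$$
If $\mathcal K$ is empty, take $J=1$. Otherwise, note that $\cos\beta-t\sin\beta\ge\cos\alpha/r>0$ on $\mathcal K$. It follows that $y^T\bar v_{j-1}=(\cos\beta-t_j\sin\beta)\,y^T\bar v_j\neq0$ and
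$$x_{j-1}=x_j-\Delta(x_j,t_j),\qquad \Delta(x,t)=x-\frac{x-t^2}{(\cos\beta-t\sin\beta)^2}.$$

We claim that $\Delta>0$ on $\mathcal K$. Suppose that $\Delta(x,t)\le0$ at a point of $\mathcal K$, and write $x=\tan^2\psi$ with $0\le\psi\le\theta$. The identity
$$(\cos\beta-t\sin\beta)^2+(\sin\beta+t\cos\beta)^2=1+t^2$$
turns $\Delta\le0$ into $t^2(1+x)\le x(\sin\beta+t\cos\beta)^2$. Thus $|t|\le\sin\psi\,(\sin\beta+|t|\cos\beta)$, and
$$\frac{|r+t\sin\theta|}{(1+x)^{1/2}}\le G(\psi):=\cos\psi\,\Big(r+\frac{\sin\theta\sin\beta\sin\psi}{1-\cos\beta\sin\psi}\Big).\tag{12}$$
Appendix A shows that $G(\psi)\le r\{1+d(r)\}<g$, which contradicts the definition of $\mathcal K$.

By compactness, $\Delta\ge\Delta_0>0$ on $\mathcal K$. Hence $x_{j-1}\le x_j-\Delta_0$, so $\operatorname{eff}_{j-1}(y,v)\ge r^2$ as well. Repeating the argument down to $x_1=0$ gives $(j-1)\Delta_0\le\tan^2\theta$. This proves (11) with $J=1+\tan^2\theta/\Delta_0$. The numerical bounds on $d(r)$ are also proved in Appendix A. ∎

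Table 1 compares the guarantees. For arbitrary families, requiring independent increments reduces the guarantee by a factor greater than $1/(1.1r)$.

**Table 1.** Efficiency guaranteed at every analysis. The last row is rounded upward.

| | $r=0.2$ | $r=0.4$ | $r=0.6$ | $r=0.8$ |
|---|---|---|---|---|
| Targeting one alternative, $r^2$ | 0.040 | 0.160 | 0.360 | 0.640 |
| Pairs, independent increments not required | 0.600 | 0.700 | 0.800 | 0.900 |
| Pairs, best non-anticipating rule, $K=5$ | 0.384 | 0.580 | 0.751 | 0.889 |
| Pairs, $F_2(r)$ | 0.333 | 0.571 | 0.750 | 0.889 |
| Families, independent increments not required | 0.200 | 0.400 | 0.600 | 0.800 |
| Families, upper bound on $F(r)$ | 0.041 | 0.167 | 0.386 | 0.697 |

## 3 Implementation and scope

### 3.1 Computing the balanced combination

At analysis $j$, compute the Cholesky factor of $\mathcal V_j$. Use it to transform the first $j$ statistics and the two mean vectors, apply (3), and compare $\bar y_j^TW$ with a standard boundary. The variance that determines the correlations between analyses is $\|y_{[j]}\|^2$. These operations are continuous, so substituting consistent estimators, such as those in [7], leaves the limiting distribution unchanged.

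The guarantee extends to all nonnegative combinations of the two alternatives. If $w=c_1m+c_2v\neq0$ with $c_1,c_2\ge0$, then
$$\bar y_j^Tw_{[j]}=p_j\big(c_1\|m_{[j]}\|+c_2\|v_{[j]}\|\big)\ge p_j\|w_{[j]}\|.$$

The rule also applies, for $r>0$, when several statistics are computed at each analysis, such as two weighted logrank statistics. Each analysis then adds a block of coordinates to $W$. Rotate this block so that the corresponding part of $m$ lies along its first coordinate and that of $v$ lies in its first two. Treat these two coordinates as successive analyses.

After the first of them, the inner product of the truncated alternatives already has its end-of-block value, and their norms are no larger than at the end of the block. The refined pair is therefore $r$-coherent. Applying (3) and retaining the end-of-block statistics gives independent increments and efficiency at least $2r/(1+r)$, now relative to the best combination of all the statistics computed.

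### 3.2 Considerations for sample size

A sequential test can reject at an earlier analysis, so low efficiency at analysis $j$ need not by itself imply a low probability of stopping by that time. We show that, at small significance levels, this possibility does not remove the loss.

Fix spending fractions $0=\pi_0<\pi_1<\cdots<\pi_K=1$ and a power $P\in(0,1)$. Choose two-sided boundaries $c_j$ so that the null probability of stopping by analysis $j$ is $\pi_ja$, where $a$ is the level. In the normal model, multiplying the sample size by $N$ multiplies $m$ by $N^{1/2}$. Let $N_j(y,m)$ be the least $N$ for which the test based on $y$ stops by analysis $j$ with probability at least $P$.

**Proposition 1.** *For fixed $K$, as $a\to0$, uniformly in $y$ and $m$,*
$$\frac{N_j(m,m)}{N_j(y,m)}\to\overline{\operatorname{eff}}_j(y,m):=\max_{i\le j}\ \operatorname{eff}_i(y,m)\frac{\|m_{[i]}\|^2}{\|m_{[j]}\|^2}.$$
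*For $0<r<1$, the value of $F_2(r)$ in Theorem 1 and the bounds on $F(r)$ in Theorem 2 remain valid when $\operatorname{eff}$ is replaced by $\overline{\operatorname{eff}}$.*

*Proof.* With $\Phi$ the standard normal distribution function, $(\pi_i-\pi_{i-1})a\le2\Phi(-c_i)\le\pi_ia$. Hence $c_i\sim\{2\log(1/a)\}^{1/2}$ uniformly in $y$. Put $\lambda=N^{1/2}\max_{i\le j}|\bar y_i^Tm_{[i]}|$. The probability of stopping by analysis $j$ lies between $\Phi(\lambda-\max_ic_i)$ and $2j\Phi(\lambda-\min_ic_i)$. The required $\lambda$ is thus asymptotic to $\{2\log(1/a)\}^{1/2}$, uniformly in $y$ and $m$, which proves the limit.

The lower bounds persist because $\overline{\operatorname{eff}}_j\ge\operatorname{eff}_j$. For the upper bounds, observe that if $m$ has angle $\alpha$ at analysis $j$, then
$$\overline{\operatorname{eff}}_j(y,m)\le\max\{\operatorname{eff}_j(y,m),\cos^2\alpha\}.$$

In the proof of Theorem 1(c), $\cos\alpha\to0$, and (8) used only the efficiency against $m$. Thus (8) still holds. Since $\|v_{[i]}\|^2/\|v_{[K]}\|^2\le(1-r^2)^{K-i}$, the limit of $\overline{\operatorname{eff}}_K(y,v)$ is at most $s^2+(1-r^2)^{K-1}$. This tends to $s^2$ as $K\to\infty$.

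In the proof of Theorem 2, $\cos\alpha<r<g$. The left side of (11) therefore follows from the same condition on $\overline{\operatorname{eff}}$. It implies $\overline{\operatorname{eff}}_K(y,v)\le\max\{r^2,(\cos\beta)^{2(K-J)}\}$, which is less than $g^2$ for large $K$. ∎

### 3.3 Considerations for more general statistics

One might try to evade the bounds by using other features of the data or auxiliary randomization. Independent increments then no longer imply the form (1). To cover this possibility, consider any centered variables $Y_1,\ldots,Y_K$ that, under $H_0$, are jointly normal with $W$, have positive variances and independent increments, and satisfy
$$\operatorname{cov}(Y_j,W_k)=0,\qquad k>j.$$
Define the efficiency of $Y_j$ as its squared correlation with $m_{[j]}^TW$.

This describes asymptotically linear statistics with independent increments whenever the log likelihood ratio is asymptotically $m^TW-\|m\|^2/2$ and the $W_k$ arise as score increments. By Le Cam's third lemma [15], the mean of $Y_j$ under the alternative is then $\operatorname{cov}(Y_j,m^TW)$. Let $F_2^*(r)$ and $F^*(r)$ be the guarantees for this larger class.

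**Theorem 3.** *For $0<r<1$,*
$$F_2^*(r)=\frac{2r}{1+r},\qquad r^2\le F^*(r)\le r^2(1+r)^2 .$$

*Proof.* The class contains (1), so only the upper bounds require proof. Identify a vector $x$ with the variable $x^TW$, and write $\langle\cdot,\cdot\rangle$ for covariance. The standardized statistics satisfy
$$Z_j=\cos\gamma_j\,Z_{j-1}+\sin\gamma_j\,\xi_j,\qquad 0\le\gamma_j<\pi/2,$$
where $\xi_1=Z_1,\xi_2,\ldots,\xi_K$ are the orthogonal standardized increments. We take $\xi_j=0$ if an increment vanishes.

Let $v$ have constant angle $\beta$, and put $q_j=\langle Z_j,\bar v_j\rangle$ and $s_j=\langle\xi_j,\bar v_j\rangle$. By Bessel's inequality, $A_j=\sum_{i\le j}\langle\xi_i,\bar v_j\rangle^2\le1$. Because $\xi_i$ is orthogonal to $W_j$ for $i<j$, we have $A_j=\cos^2\beta\,A_{j-1}+s_j^2$. Summation gives
$$\sum_{j=2}^Ks_j^2\le1+(K-1)\sin^2\beta.\tag{13}$$
Similarly, $q_j=\cos\gamma_j\cos\beta\,q_{j-1}+\sin\gamma_j\,s_j$. The Cauchy–Schwarz inequality then yields
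$$q_j^2\le\big(1-\tfrac12\sin^2\gamma_j\big)\big(\cos^2\beta\,q_{j-1}^2+2s_j^2\big).\tag{14}$$

First suppose that $F_2^*(r)>e>0$. Take the pair from Theorem 1(c), with $\cos\alpha<e^{1/2}$, and statistics with all efficiencies at least $e$. Since $|\langle Z_j,\bar m_j\rangle|\le\cos\alpha+\sin\gamma_j$, we have $\sin^2\gamma_j\ge e':=(e^{1/2}-\cos\alpha)^2$. Averaging (14) over $j$, and using (13) and $e\le q_j^2\le1$, gives
$$e\{1-(1-e'/2)\cos^2\beta\}\le(2-e')\sin^2\beta+\frac3{K-1}.$$
Let $K\to\infty$ and then $\alpha\to\pi/2$. The result simplifies to $e^2\le r^2(2-e)^2$, so $e\le2r/(1+r)$.

Next suppose that $F^*(r)>e>r^2(1+r)^2$. Take the family from Theorem 2 and statistics with all efficiencies at least $e$. Efficiency against $m^{(j)}$ at analysis $j$, together with $\cos\alpha<r$, gives $e^{1/2}\le r|q_{j-1}|+\sin\gamma_j$. The function $z(e^{1/2}-rz)$ is concave and $e^{1/2}\le|q_{j-1}|\le1$, so
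$$|q_{j-1}|\sin\gamma_j\ge\eta:=\min\{e(1-r),\ e^{1/2}-r\}.$$
Since $r(1+r)<1$ here, $(1+r)^2(1-r)=1+r(1-r-r^2)>1$. Hence $\eta>r^2$.

On the other hand, (14) implies $q_{j-1}^2\sin^2\gamma_j\le2(q_{j-1}^2-q_j^2)+4s_j^2$. Summing and using (13) gives
$$(K-1)\eta^2\le6+4(K-1)\sin^2\beta .$$
Letting $K\to\infty$, we obtain
$$\eta\le2\sin\beta=1-u=\frac{2r^2}{(1+r)(1+u)}\le r^2,$$
where the last step uses $u\ge u^2=(1+2r)\kappa\ge\kappa$. This is a contradiction. ∎

## 4 Examples

### 4.1 Preliminaries

Let $n$ subjects be randomized equally to treatments $z=0,1$, with hazards
$$\lambda_0(t)\exp\{-n^{-1/2}(z-\tfrac12)g(t)\},$$
where $\lambda_0>0$ has survival function $S_0$. Suppose for now that all subjects enter at time zero and that analyses occur at $t_1<\cdots<t_K$. Let $g$ equal $g_j$ on $(t_{j-1},t_j]$, with $t_0=0$.

The normalized logrank statistics, signed to favor treatment 1, have independent increments and variances $I_j=\{1-S_0(t_j)\}/4$. The alternative is $m_j=g_j(I_j-I_{j-1})^{1/2}$. The logrank increments are asymptotically the scores for the $g_j$, so Section 3.3 applies.

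### 4.2 Least favorable alternatives in survival trials

For $r>0$, all alternatives constructed in Section 2 have positive coordinates. They therefore correspond to treatments that lower the hazard throughout follow up. If the analyses are scheduled so that $I_j\propto(\cos\beta)^{-2j}$, the alternative $v$ with constant angle $\beta$ is proportional hazards. The other member of the pair in Theorem 1(c) is a benefit that grows rapidly with time. Thus the bounds do not depend on crossing hazards or on a poor choice of initial statistic.

Theorems 1 and 2 also apply to the RMST statistics of [7] under staggered entry, whenever $\mathcal V$ is nonsingular and the restriction times satisfy $0=L_0<L_1<\cdots<L_K$. Their means are
$$\mu_j=\int_0^{L_j}S_0(t)\int_0^tg(s)\lambda_0(s)\,ds\,dt .$$
For $g$ constant on each $(L_{j-1},L_j]$, this is a triangular linear system with positive diagonal. Every mean vector, including the least favorable ones, is therefore realized by some local alternative, although here the hazards may cross.

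### 4.3 An early or a sustained effect

In the setting of Section 4.1, take five equal increments of information. Suppose that the effect is either sustained, $m=(1,1,1,1,1)^T$, or confined to the first interval, $v=(1,0,0,0,0)^T$. Then $\rho_j=j^{-1/2}$. Equating the two correlations shows that the balanced weights are $y_j=j^{1/2}-(j-1)^{1/2}$, with efficiency $1/\sum_{i\le j}y_i^2$. Table 2 shows that the balanced statistic recovers nearly all of the efficiency of Gastwirth's statistic while permitting standard boundaries.

**Table 2.** The smaller of the two efficiencies at each analysis.

| Analysis | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|
| Targeting either alternative | 1 | 0.500 | 0.333 | 0.250 | 0.200 |
| Balanced rule | 1 | 0.854 | 0.786 | 0.744 | 0.714 |
| Gastwirth's statistic, recomputed at each analysis | 1 | 0.854 | 0.789 | 0.750 | 0.724 |

## 5 Discussion

The cost of independent increments depends on how much is known about the treatment effect. For one alternative there is none [7]. For two, Theorem 1(a) shows that the balanced rule retains at least a fraction $4r/(1+r)^2$ of Gastwirth's efficiency at every analysis, which is more than 93 percent when $r\ge0.6$. For large, weakly correlated families, the worst-case loss is severe and cannot be repaired by a better choice of $b$. In that setting, computing boundaries from the full joint distribution can give a large gain in efficiency.

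These are worst-case statements, and Section 4.3 shows that the loss in a particular trial can be much smaller. Theorems 2 and 3 allow the number of analyses to grow, and the sample size interpretation is a limit at small significance levels. The bounds do not cover maximum-type tests, whose statistics are not normal. We have not determined the exact value of $F(r)$ within the interval of Theorem 2, or the sharp guarantee for a fixed number of alternatives greater than two.

## Appendix A. The inequality used in Theorem 2

We bound the function $G$ in (12) on $[0,\theta]$. Write
$$S=\sin\theta,\qquad T=\tan(\theta/2),\qquad q=\cos\psi,\qquad \sigma=\sin\psi,\qquad \tau=\tan(\psi/2),\qquad k=\frac r{1+u}.$$
From (9) and $1-u^2=2r^2/(1+r)$, we have $(1+r)\sin\beta=rk$. Expanding $\sin(\beta+\theta)+\sin\beta=1$ gives $S\cos\beta=1-rk$. Substitution in (12) yields
$$\frac{G(\psi)}r=q\,\frac{S-\sigma+k\sigma}{S-\sigma+rk\sigma}.$$

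Let $\omega=\tan\{(\theta+\psi)/2\}$. The identities $q-r=(S-\sigma)\omega$ and $1-q=\sigma\tau$ give
$$\frac{G(\psi)}r-1=\frac{S-\sigma}{S-\sigma+rk\sigma}\ \sigma(k\omega-\tau).$$
The first factor lies in $[0,1]$, and $\sigma\le2\tau$. Because $\tau\le T<1$,
$$\omega=T+\frac{\tau(1+T^2)}{1-\tau T}\le T+\frac{\tau(1+T^2)}{1-T^2}=T+\frac\tau r .$$
Using $1-k/r=u/(1+u)$ and $T^2=\kappa=u^2/(1+2r)$, we conclude that
$$\frac{G(\psi)}r-1\le\max_{\tau\ge0}\ 2\tau\{kT-(1-k/r)\tau\}=\frac{k^2T^2}{2(1-k/r)}=d(r).$$

Finally, $u<1$ gives $d(r)\le r^2/\{4(1+2r)\}$. This is at most $r^2/4$ for all $r$, and at most $1/32$ for $r\le1/2$. For $r\ge1/2$,
$$d(r)=\frac{(1+r)\,u(1-u)}{4(1+2r)}\le\frac34\cdot\frac1{16}=\frac3{64}.$$
Hence $\{1+d(r)\}^2\le(67/64)^2<1.1$ for all $0<r<1$.
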